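\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\wt}{\widetilde}
\newcommand{\C}{\mathbb C}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}

\title{On the Number of Brauer Shifts Needed to\\ Move an Eigenvalue and Keep its Jordan Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Brauer's shift moves one eigenvalue of a matrix by a rank-one correction
along a right or a left eigenvector. Bini and Meini [arXiv:1512.07118] give
a functional version which moves $m$ eigenvalues at once. We ask how many
single shifts are needed to obtain the same result. Suppose that an
eigenvalue of a matrix has one Jordan block, of size $m$, and is moved to a
point outside the spectrum, keeping its Jordan chain. We prove that at least
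$\lceil(5m-4)/3\rceil$ right and left shifts are needed, and that for every
such matrix this bound is attained by the shift along the spectral
projector. We give matrices and matrix Laurent series for which the exact
number is $2m-1$, the largest possible. We also show that any two $n\times n$
matrices are joined by at most $11n/6+2$ shifts, whereas right shifts alone
may require $2n-1$.
\end{abstract}

\section{Introduction}
By Brauer's theorem \cite{brauer}, if $u$ is a right eigenvector of a complex
$n\times n$ matrix $A$ and $v$ is any vector, then passing from $A$ to
$A+uv^*$ adds $v^*u$ to the corresponding eigenvalue and leaves the others in
place. This operation is a {\em right shift}. A {\em left shift} replaces $A$
by $A+yw^*$, where $w$ is a left eigenvector and $y$ is arbitrary. Shifts are
a standard tool for the matrix equations of Markov chains, see
\cite{hmr}, \cite{blm}.

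Bini and Meini \cite{bm} extend both operations to matrix polynomials and
matrix Laurent series. They also shift a packet of $m$ eigenvalues in one
step. For a matrix, given $AU=U\Lambda$ and $V^*U=I_m$, this {\em packet
shift} is
\[
\wt A=A+U(S-\Lambda)V^*,
\]
and it replaces $\Lambda$ by an arbitrary $m\times m$ matrix $S$. The case of
a diagonal $\Lambda$ goes back to Rado, see \cite{perfect}.

In this paper we measure how much the packet shift adds to the single shifts.
Denote by $d(A,B)$ the least number of right and left shifts, in any order,
which transform $A$ into $B$. A double shift in the sense of \cite{bm} counts
as two. Every shift can be undone by a shift, so $d$ is symmetric. Moving $m$
eigenvalues takes only $m$ shifts if nothing else is prescribed. It turns out
that keeping a Jordan chain costs more. Our main result is the following,
where $J_m(\lambda)$ is the upper triangular Jordan block.

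\begin{thm}\label{th:main}
Let $\lambda$ be an eigenvalue of $A\in\C^{n\times n}$ of algebraic
multiplicity $m$ and geometric multiplicity one, and let $\mu$ not be an
eigenvalue of $A$. Let $U,V\in\C^{n\times m}$ satisfy $AU=UJ_m(\lambda)$ and
$V^*U=I$, and set $\wt A=A+(\mu-\lambda)UV^*$. Then
\[
\left\lceil\frac{5m-4}{3}\right\rceil\le d(A,\wt A)\le 2m-1.
\]
The lower bound is attained if $UV^*$ is the spectral projector of $A$ at
$\lambda$. The upper bound is attained for generic $V$ if $n\ge 3m-1$ and the
other eigenvalues of $A$ are simple.
\end{thm}

Here and below, generic means outside a proper algebraic subset. In
particular, adding a nonzero multiple of the identity to an $n\times n$ Jordan
block takes exactly $\lceil(5n-4)/3\rceil$ shifts.

The closest earlier results concern factorizations on one side. In functional
form a shift is the multiplication by a rational matrix function of McMillan
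degree one. Zuidwijk \cite{zuid} proved that a rational matrix function of
degree $m\ge1$, with value $I$ at infinity, is a product of at most $2m-1$
such factors. For companion based functions, Bart, Kroon and Zuidwijk
\cite{bkz} expressed the least number of factors through a scheduling
problem. The upper bound in Theorem~\ref{th:main} is a version of Zuidwijk's
bound, and we claim no novelty for the statements about right shifts alone.
From this theory we also borrow the use of complementary triangular forms
\cite{bgkr}, \cite{zuid2}.

When both kinds of shift are allowed, there is no fixed function to
factorize. One has to consider all the identities $\wt A(z)=L(z)A(z)R(z)$,
and the one-sided lower bounds no longer hold. For this problem we know of no
earlier lower bound beyond the value $m$ given by the rank of $\wt A-A$.
Chiang and Lin \cite{cl} move a defective eigenvalue by one correction of rank
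$m$, built from half of a right and half of a left Jordan chain; their
concern is the resulting Jordan structure. Our optimal sequences also divide
the chain between the two sides. Our lower bounds rest on Gabriel's
decomposition theorem \cite{gabriel}, in the form used for zigzag persistence
by Carlsson and de Silva \cite{cds}.

Section~\ref{sec:fun} recalls the functional setting and derives the bound
$2m-1$. Section~\ref{sec:low} contains the lower bounds.
Section~\ref{sec:up} constructs the optimal sequences and completes the proof
of Theorem~\ref{th:main}. Section~\ref{sec:spec} treats arbitrary pairs of
matrices, matrix Laurent series and matrix polynomials.

\section{Single shifts and shifts of a set of eigenvalues}\label{sec:fun}

\subsection{Complementary triangular forms}
A {\em flag} of an operator on a $k$-dimensional space is a chain
$\mc F_0\subset\cdots\subset\mc F_k$ of invariant subspaces with
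$\dim\mc F_j=j$. Every invariant subspace belongs to a flag. We call two
operators {\em complementary} if in some basis the first is upper triangular
and the second is lower triangular. Equivalently, they have flags $\mc F_j$
and $\mc G_j$ with $\mc F_j\cap\mc G_{k-j}=0$ for all $j$. This property is
symmetric, passes to the adjoints, and holds if one of the operators is
scalar. The next result is the matrix form of a standard factorization
argument \cite{bgkr}.

\begin{thm}\label{th:sweep}
Let $X,Y\in\C^{n\times n}$.
\begin{enumerate}
\item Let $\mc R$ be a common invariant subspace containing the range of
$Y-X$. If the restrictions of $X$ and $Y$ to $\mc R$ are complementary, then
$\dim\mc R$ right shifts transform $X$ into $Y$.
\item Let $\mc L$ be a common invariant subspace on which $X=Y$. If the
restrictions of $X^*$ and $Y^*$ to $\mc L^\perp$ are complementary, then
$\codim\mc L$ left shifts transform $X$ into $Y$.
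\end{enumerate}
\end{thm}
\begin{proof}
Take a basis $u_1,\ldots,u_k$ of $\mc R$ in which $X$ is upper and $Y$ is
lower triangular, and complete it to a basis of $\C^n$. In this basis $X$ and
$Y$ differ only in the first $k$ rows. Replace these rows of $X$ by those of
$Y$, from the first to the last. Just before row $j$ is replaced, column $j$
vanishes off the diagonal. So $u_j$ is an eigenvector, and the replacement is
a right shift along $u_j$. Part 2 follows by taking adjoints.
\end{proof}

\subsection{Functional formulation}
Let $A(z)=\sum_iz^iA_i$ be an $n\times n$ matrix Laurent series, analytic in
an annulus $\mathbb A$, with $\det A(z)\not\equiv0$. For a matrix polynomial
we take $\mathbb A=\C$. If $\nu\in\mathbb A$ and $A(\nu)u=0$, or
$w^*A(\nu)=0$, with $u,w\neq0$, the right and the left shift of $A(z)$ are
\begin{equation}\label{eq:single}
A(z)\Big(I-\frac{uv^*}{z-\nu}\Big),\qquad
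\Big(I-\frac{yw^*}{z-\nu}\Big)A(z).
\end{equation}
We call the factors in parentheses {\em elementary}. Now let
$1\le m\le n$, let $\Lambda,S\in\C^{m\times m}$, with the eigenvalues of
$\Lambda$ in $\mathbb A$, and let $\sum_iA_iU\Lambda^i=0$ and $V^*U=I$. The
packet shift of \cite[Section 3]{bm} is
\begin{equation}\label{eq:packet}
\wt A(z)=A(z)W(z),\qquad W(z)=I+U(zI-\Lambda)^{-1}(\Lambda-S)V^*.
\end{equation}
For $A(z)=zI-A$ these are the operations of the introduction.

\begin{thm}\label{th:2m}
Every packet shift \eqref{eq:packet} is a composition of at most $2m-1$ right
shifts.
\end{thm}
\begin{proof}
Fix $\alpha\in\mathbb A$. By Theorem~\ref{th:sweep}, $m$ right shifts lead
from $\Lambda$ to $\alpha I$, and $m$ more lead from $\alpha I$ to $S$. The
last vector of the first basis can be any vector outside an invariant
hyperplane of $\Lambda$. The first vector of the second basis can be any
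vector outside an invariant hyperplane of $S$. Choose them equal. The two
middle shifts then merge into one, and we get a sequence of right shifts
$\Lambda=X_0,\ldots,X_{2m-1}=S$ which act on eigenvalues in $\mathbb A$.

The function $M(z)=\sum_iA_iU(z^iI-\Lambda^i)(zI-\Lambda)^{-1}$ is analytic in
$\mathbb A$, and $A(z)U=M(z)(zI-\Lambda)$. Set
$A^{(t)}(z)=A(z)+M(z)(\Lambda-X_t)V^*$, so that
$A^{(t)}(z)U=M(z)(zI-X_t)$. If $X_t=X_{t-1}+xy^*$ and $X_{t-1}x=\nu x$, then
$A^{(t-1)}(z)Ux=(z-\nu)M(z)x$. Hence $A^{(t)}(z)$ is the right shift of
$A^{(t-1)}(z)$ with $u=Ux$ and $v=Vy$. Finally, $A^{(2m-1)}(z)=\wt A(z)$.
\end{proof}

Observe that, following Brauer, we allow $v^*u=0$ and $w^*y=0$ in
\eqref{eq:single}, while a nontrivial shift in \cite{bm} always changes the
eigenvalue. This only strengthens the lower bounds. The exact values found in
this paper are the same under both conventions. Indeed, each step in
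Theorem~\ref{th:sweep} replaces a diagonal entry of one triangular form by a
diagonal entry of the other. If the initial and final blocks have disjoint
spectra, it suffices to choose $\alpha$ above, and $\alpha_1,\alpha_2,\alpha_3$
in Section~\ref{sec:up}, distinct and outside these spectra.

\section{Lower bounds}\label{sec:low}
Consider a sequence of shifts $A=X_0,X_1,\ldots,X_q=B$ of $n\times n$
matrices. Step $t$ leads from time $t-1$ to time $t$. It is either a right
step $X_t=X_{t-1}+u_tv_t^*$ or a left step $X_t=X_{t-1}+y_tw_t^*$. Let $r$ and
$l$ be the numbers of right and left steps, so that $q=r+l$. Let $\mc R$ be
the span of the vectors $u_t$, and $\mc L$ the intersection of the hyperplanes
$w_t^\perp$.

\subsection{Following the eigenvalues along a sequence of shifts}
Associate with a right and a left step, respectively, the projections and the
inclusions
\[
\C^n\longrightarrow\C^n/\spn(u_t)\longleftarrow\C^n,\qquad
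\C^n\longleftarrow w_t^\perp\longrightarrow\C^n.
\]
In both cases $X_{t-1}$ and $X_t$ induce the same operator on the middle
space. Join these $q$ diagrams in a row.

Gabriel's theorem \cite{gabriel}, \cite[Theorem 2.5]{cds} applies to any finite
row of finite-dimensional spaces joined by linear maps in arbitrary
directions. It states that the row is a direct sum of rows which are
one-dimensional, with bijective maps, on an interval of positions, and zero
elsewhere. We call the summands {\em threads}. Thus a thread $x$ is alive
during an interval of times, and at each of them it has a vector
$x(t)\in\C^n$. Since the projections are onto and the inclusions are
one-to-one, we obtain the following properties.
\begin{enumerate}
\item[(T1)] The vectors of the threads alive at time $t$ form a basis of
$\C^n$. Each step ends one thread, starts one thread, and continues the
other $n-1$.
\item[(T2)] At a right step, the last vector of the ended thread and the first
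vector of the started thread are multiples of $u_t$. The continued threads
satisfy $x(t)-x(t-1)\in\spn(u_t)$.
\item[(T3)] At a left step, the continued threads satisfy $x(t)=x(t-1)$, and
their vectors span $w_t^\perp$.
\end{enumerate}

The {\em type} of a thread is a pair of symbols. The first is $R$ or $L$
according to the step which starts it, and $\circ$ if it is alive at time $0$.
The second is $R$ or $L$ according to the step which ends it, and $\circ$ if
it is alive at time $q$. Threads of type ${\circ}{\circ}$ are {\em permanent},
those of types ${\circ}R$, ${\circ}L$ are {\em initial}, and those of types
$R{\circ}$, $L{\circ}$ are {\em final}. Write $N_\tau$ for the number of
threads of type $\tau$, and $s=N_{\circ\circ}$. Count all the steps by the
threads they end, and count the right steps both by the threads they end and
by those they start. This gives
\begin{equation}\label{eq:count}
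q\ge n-s+N_{LR}+N_{RL},\qquad N_{\circ R}+N_{LR}=N_{R\circ}+N_{RL}.
\end{equation}

For a subspace $\mc Y$, set $\phi_t\mc Y=\mc Y+\spn(u_t)$ at a right step and
$\phi_t\mc Y=\mc Y\cap w_t^\perp$ at a left step. If $\mc Y$ is invariant under
one of $X_{t-1}$, $X_t$, then $\phi_t\mc Y$ is invariant under both. Therefore,
of the subspaces
\[
\begin{array}{ll}
\mc K(t)=\phi_1\cdots\phi_t\,0,\quad&\mc S(t)=\phi_1\cdots\phi_t\,\C^n,\\[2pt]
\mc K'(t)=\phi_q\cdots\phi_{t+1}\,0,\quad&\mc S'(t)=\phi_q\cdots\phi_{t+1}\,\C^n,
\end{array}
\]
the first two are invariant under $A$ and the last two under $B$.

By (T2) and (T3), $\phi_t$ takes a span of threads on either side of step $t$
to a span of threads on the other side. It keeps the continued threads of the
span, and it adds the non-continued thread of the other side exactly when the
step is a right step. Consequently:
\begin{itemize}
\item among the threads alive at time $0$, those ended by a right step
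$\le t$ span $\mc K(t)$, and those not ended by a left step $\le t$ span
$\mc S(t)$;
\item among the threads alive at time $q$, those started by a right step
$>t$ span $\mc K'(t)$, and those not started by a left step $>t$ span
$\mc S'(t)$.
\end{itemize}
Here the vectors are taken at time $0$ and at time $q$, respectively. Set
\[
\begin{array}{ll}
\mc P=\mc S(q),\quad&\kappa(t)=\dim(\mc K(t)\cap\mc K'(t)),\\[2pt]
\mc P'=\mc S'(0),\quad&\chi(t)=\codim(\mc S(t)+\mc S'(t)),
\end{array}
\]
so that $\mc K(t)\subseteq\mc P\subseteq\mc S(t)$ and
$\mc K'(t)\subseteq\mc P'\subseteq\mc S'(t)$. Let $\gamma_R(t)$ and
$\gamma_L(t)$ be the numbers of threads of type $RR$ and $LL$ alive at time
$t$. The next theorem shows that overlaps between these invariant subspaces
of $A$ and $B$ force additional steps.

\begin{thm}\label{th:ineq}
For any two times $t_1,t_2$ we have
\begin{align}
r&\ge\dim\mc R+\kappa(t_1),\label{eq:a}\\
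\dim\mc R&\ge\dim(\mc P+\mc P')-s+\chi(t_2)-\gamma_L(t_2),\label{eq:b}\\
l&\ge\codim(\mc P\cap\mc P')+\kappa(t_1)+\chi(t_2)-\gamma_R(t_1).\label{eq:c}
\end{align}
\end{thm}
\begin{proof}
The span of the $u_t$ with $t\le t_1$ contains $\mc K(t_1)$, and the span of
those with $t>t_1$ contains $\mc K'(t_1)$. The two spans have sum $\mc R$, and
their dimensions add up to at most $r$. This proves \eqref{eq:a}.

By (T2) and (T3) the vector of a thread is constant modulo $\mc R$, and it lies
in $\mc R$ if the type contains the symbol $R$. Hence
$\dim(\mc R+\mc P+\mc P')\le\dim\mc R+s$. For the same reason,
$\mc R+\mc S(t_2)+\mc S'(t_2)$ contains $x(t_2)$ for every thread $x$ alive at
time $t_2$ whose type is not $LL$. Therefore
\[
n-\gamma_L(t_2)\le\dim\mc R+s+\dim(\mc S(t_2)+\mc S'(t_2))-\dim(\mc P+\mc P'),
\]
which is \eqref{eq:b}.

The intersection of the $w_t^\perp$ with $t\le t_2$ lies in $\mc S(t_2)$, and
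the intersection of those with $t>t_2$ lies in $\mc S'(t_2)$. The codimensions
of these two intersections add up to at most $l$, so
$l\ge\codim\mc L+\chi(t_2)$.

It remains to bound $\dim\mc L$. We have
$\mc L\cap\mc Y\subseteq\phi_t\mc Y$ for all $t$ and $\mc Y$. Thus a vector of
$\mc L\cap\mc K(t_1)\cap\mc K'(t_1)$ belongs both to
$\phi_{t_1}\cdots\phi_1\mc K(t_1)$ and to $\phi_{t_1+1}\cdots\phi_q\mc K'(t_1)$.
Among the threads alive at time $t_1$, the first of these spaces is spanned by
those started by a right step, and the second by those ended by a right step.
So their intersection has dimension $\gamma_R(t_1)$. Since $\mc L$ and
$\mc K(t_1)\cap\mc K'(t_1)$ both lie in $\mc P\cap\mc P'$, we get
$\dim\mc L+\kappa(t_1)-\gamma_R(t_1)\le\dim(\mc P\cap\mc P')$, and
\eqref{eq:c} follows.
\end{proof}

\subsection{The case of a common Jordan chain}
We now prove the lower bound of Theorem~\ref{th:main}, for a wider class of
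final matrices.

\begin{thm}\label{th:low}
Let $A,B\in\C^{n\times n}$ satisfy $AU=UJ_m(\lambda)$ and $BU=UJ_m(\mu)$, where
$U$ has rank $m$. Assume that $\lambda$ has algebraic multiplicity $m$ for $A$
and is not an eigenvalue of $B$, and that $\mu$ has algebraic multiplicity $m$
for $B$ and is not an eigenvalue of $A$. Then $d(A,B)\ge(5m-4)/3$.
\end{thm}
\begin{proof}
Take any sequence of $q$ shifts from $A$ to $B$. We bound $q$ in two ways, one
increasing and one decreasing in a parameter $h$.

{\em Notation.} Let $\mc F_j$ be the span of the first $j$ columns of $U$, and
$\mc E=\mc F_m$. An invariant subspace of $A$ meets $\mc E$ in $\mc F_j$, where
$j$ is the multiplicity of $\lambda$ on that subspace. The same holds for $B$
and $\mu$. In the chain
\[
0=\mc K(0)\subseteq\cdots\subseteq\mc K(q)\subseteq\mc S(q)\subseteq\cdots
\subseteq\mc S(0)=\C^n
\]
each initial thread corresponds to a one-dimensional quotient, and so carries
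an eigenvalue of $A$. Likewise each final thread carries an eigenvalue of $B$.

Write each $X_t$ in the basis (T1). A step does not alter the principal
submatrix on the continued threads, which represents the operator on the
middle space. So the principal submatrix on the permanent threads is constant.
It represents both $A$ on $\mc P/\mc K(q)$ and $B$ on $\mc P'/\mc K'(0)$, hence
it has neither $\lambda$ nor $\mu$ as an eigenvalue. It follows that exactly
$m$ initial threads carry $\lambda$ and exactly $m$ final threads carry $\mu$.
We call them $\lambda$-threads and $\mu$-threads. The other initial and final
threads, $\sigma=n-s-m$ of each kind, are called {\em spare}. Denote the
numbers of threads as follows:
\[
\begin{array}{l|cccc}
\hbox{type}&{\circ}R&{\circ}L&R{\circ}&L{\circ}\\ \hline
\lambda\hbox{- or }\mu\hbox{-threads}&p&m-p&p'&m-p'\\
\hbox{spare threads}&\sigma_R&\sigma_L&\sigma'_R&\sigma'_L
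\end{array}
\]
so that $\sigma=\sigma_R+\sigma_L=\sigma'_R+\sigma'_L$.

Let $a(t)$ and $b(t)$ count the $\lambda$-threads ended by right and by left
steps $\le t$. Let $a'(t)$ and $b'(t)$ count the $\mu$-threads started by right
and by left steps $>t$. Then $\mc K(t)$, $\mc K'(t)$, $\mc S(t)$, $\mc S'(t)$
meet $\mc E$ in $\mc F_{a(t)}$, $\mc F_{a'(t)}$, $\mc F_{m-b(t)}$,
$\mc F_{m-b'(t)}$, respectively.

The differences $a(t)-a'(t)$ and $b(t)-b'(t)$ are nonpositive at $t=0$,
nonnegative at $t=q$, and grow by at most $2$ per step. Choose $t_1,t_2$ with
$|a(t_1)-a'(t_1)|\le1$ and $|b(t_2)-b'(t_2)|\le1$. The hypotheses are symmetric
in $A$ and $B$, so by reversing the sequence we may assume $t_1\le t_2$. From
now on $a,a'$ are evaluated at $t_1$, and $b,b',\mc S,\mc S',\chi$ at $t_2$. Set
\[
i=\min(a,a'),\quad k=\min(b,b'),\quad h=i+k,\quad
\gamma=\gamma_R(t_1)+\gamma_L(t_2).
\]
Finally, let $\omega$ be the number of spare threads of type ${\circ}L$ or
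$L{\circ}$ which are not alive at time $t_2$.

{\em First bound.} We have $\kappa(t_1)\ge i$ and
\[
\chi+\codim(\mc S\cap\mc S')=\codim\mc S+\codim\mc S'=b+b'+\omega.
\]
Intersecting the spaces $\mc P\cap\mc P'\subseteq\mc S\cap\mc S'$ with $\mc E$
shows that their dimensions differ by at least $m-\max(b,b')-\min(p,p')$. Hence
\[
\chi+\codim(\mc P\cap\mc P')\ge m-\min(p,p')+k+\omega.
\]
Since $\dim\mc P=s+p+\sigma_R$ and $\codim\mc P'=m-p'+\sigma'_L$, we also have
\[
\dim(\mc P+\mc P')-s=p+p'-m+\sigma_R-\sigma'_L+\codim(\mc P\cap\mc P').
\]
Adding \eqref{eq:a}, \eqref{eq:b}, \eqref{eq:c} and using these relations gives
\begin{equation}\label{eq:first}
q\ge m+2h+|p-p'|+2\omega+\sigma_R-\sigma'_L-\gamma.
\end{equation}

{\em Second bound.} Let $n_1$ count the threads of type $LR$ ended by steps
$\le t_1$, and $n_2$ those started by steps $>t_2$. Since $t_1\le t_2$, we have
$N_{LR}\ge n_1+n_2$.

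The right steps $\le t_1$ start as many threads as they end. They start
$\gamma_R(t_1)$ more threads of type $RR$ than they end. Of the other types,
they start at least $p'-a'$ threads and end at most $a+\sigma_R+n_1$. Thus
\[
n_1\ge p'-a-a'-\sigma_R+\gamma_R(t_1).
\]
Similarly, the left steps $>t_2$ end $\gamma_L(t_2)$ more threads of type $LL$
than they start, and the spare threads they end, minus those they start, number
$\sigma_L-\omega$. Of the remaining threads, they end at least $m-p-b$ and
start exactly $b'+n_2$. Thus
\[
n_2\ge m-p-b-b'+\sigma_L-\omega+\gamma_L(t_2).
\]
By \eqref{eq:count} we have $q\ge m+(p-p')+\sigma_R+\sigma'_L+2N_{LR}$. Since
$a+a'+b+b'\le2h+2$, we obtain
\begin{equation}\label{eq:second}
q\ge3m-4h-4-(p-p')-2\omega-\sigma_R+2\sigma_L+\sigma'_L+2\gamma.
\end{equation}

Adding \eqref{eq:second} to twice \eqref{eq:first} yields
\[
3q\ge5m-4+|p-p'|+2\omega+\sigma_L+(\sigma-\sigma'_L)\ge5m-4.\qedhere
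\]
\end{proof}

Observe that the proof allows the sequence to move the other eigenvalues of
$A$ and to bring them back later. The spare threads account for this.

\subsection{The case of a generic packet shift}
The same inequalities show that left shifts may bring no gain at all.

\begin{thm}\label{th:gen}
In the setting of Theorem~\ref{th:main}, assume that $n\ge3m-1$ and that the
other eigenvalues $\nu_1,\ldots,\nu_{n-m}$ of $A$ are simple, with right
eigenvectors $x_j$. If any $m$ of the vectors
\[
g_j=(\mu-\lambda)(\nu_jI-J_m(\mu))^{-1}V^*x_j
\]
are linearly independent, then $d(A,\wt A)=2m-1$.
\end{thm}
\begin{proof}
In view of Theorem~\ref{th:2m} it suffices to exclude a sequence with
$q\le2m-2$. We use the notation of the previous proof with $B=\wt A$; the
order of $t_1$ and $t_2$ plays no role here.

The right eigenvector of $B$ at $\nu_j$ is $x_j+Ug_j$. The left eigenvector
$\xi_j$, normalized by $\xi_j^*x_j=1$, is the same for $A$ and $B$, since
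$\xi_j^*U=0$. For any polynomial $f$, the matrix $f(X_t)-f(X_{t-1})$ has range
in $\spn(u_t)$ or vanishes on $w_t^\perp$. Hence $f(B)-f(A)$ maps $\mc L$ into
$\mc R$. Choose $f$ so that $f(A)$ and $f(B)$ are the spectral projectors at
$\nu_j$. Then $f(B)-f(A)=Ug_j\xi_j^*$, so $Ug_j\in\mc R$ unless
$\xi_j\perp\mc L$. The latter happens for at most $l$ indices, so $\mc R$
contains at least $2m-1-l$ of the vectors $Ug_j$.

If $l\ge m$, these vectors give $r\ge2m-1-l$, a contradiction. So $l<m$, and
$\mc R\supseteq\mc E$. Since also $\mc R\supseteq\mc K(q)$, we get
$\dim\mc R\ge m+\sigma_R$.

By \eqref{eq:count} we have $s\ge n-q>m$. For each of the $s$ eigenvalues
$\nu_j$ of the submatrix on the permanent threads, $x_j\in\mc P$ and
$x_j+Ug_j\in\mc P'$. Hence $\mc P+\mc P'$ contains $\mc E+\mc P'$, which has
codimension $\sigma'_L$. Therefore
$\codim(\mc P\cap\mc P')\ge2m-p-p'+\sigma_L$, and \eqref{eq:a}, \eqref{eq:c}
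give
\[
q\ge3m-p-p'+\sigma+2i-\gamma_R(t_1).
\]
On the other hand, exactly $m+\sigma$ non-permanent threads are alive at time
$t_1$, so
\[
m+\sigma\ge(p-a)+(p'-a')+\gamma_R(t_1)\ge p+p'-2i-1+\gamma_R(t_1).
\]
Together these give $q\ge2m-1$, a contradiction.
\end{proof}

The condition $V^*U=I$ leaves the vectors $V^*x_j$ arbitrary. So the
independence assumption holds for generic $V$.

\section{Combining right and left shifts}\label{sec:up}
The optimal sequence has four phases, which use left, right, left and right
shifts. The outer phases create enough room for Theorem~\ref{th:sweep} to apply
to the inner ones. The following result says how much room is needed.

\begin{thm}\label{th:ext}
Let $X$ be an operator on a $k$-dimensional space, $\mc H$ a subspace of
dimension $h$, $Y$ an operator on $\mc H$, and $\alpha\in\C$. Assume that $X$
has an invariant subspace of dimension at least $h-1$ which meets $\mc H$ only
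in $0$. Then $\mc H$ has a complement $\mc Z$ such that $X$ and
$Y\oplus\alpha I_{\mc Z}$ are complementary.
\end{thm}
\begin{proof}
Take a flag $\mc X_j$ of $X$ with $\mc X_j\cap\mc H=0$ for $j<h$, and a flag
$\mc H_j$ of $Y$. Let $\mc Z$ be spanned by generic vectors
$z_1,\ldots,z_{k-h}$. The spaces $\spn(z_1,\ldots,z_j)$, followed by the spaces
$\mc Z\oplus\mc H_j$, form a flag of $Y\oplus\alpha I_{\mc Z}$. For $j\ge h$, the
space $\mc X_j$ is a complement of $\spn(z_1,\ldots,z_{k-j})$ by genericity.
For $j<h$, the space $\mc X_j\oplus\mc H_{h-j}$ has dimension $h$, so it is a
complement of $\mc Z$. Hence $\mc X_j\cap(\mc Z\oplus\mc H_{h-j})=0$.
\end{proof}

\begin{thm}\label{th:four}
Let $A,B\in\C^{n\times n}$. Assume that a $p$-dimensional invariant subspace of
$A$ contains a $p'$-dimensional invariant subspace of $B$. If $a,b$ are
integers such that
\[
0\le a\le n-p,\quad 0\le b\le p',\quad 2a+b\ge n-p-1,\quad a+2b\ge p'-1,
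\]
then $d(A,B)\le n+p-p'+2a+2b$.
\end{thm}
\begin{proof}
Take flags $\mc F_j$ of $A$ and $\mc G_j$ of $B$ with
$\mc G_{p'}\subseteq\mc F_p$, and fix $\alpha_1,\alpha_2,\alpha_3\in\C$. Let
$\mc C$ be a common complement of $\mc F_{n-a}$ and $\mc G_{n-a}$, and let
$\mc D$ be a common complement of $\mc F_b$ and $\mc G_b$.

Let $A_1$ equal $A$ on $\mc F_{n-a}$ and $\alpha_1I$ on $\mc C$. Let $B_1$ equal
$\alpha_3I$ on $\mc G_b$, leave $\mc D$ invariant, and agree with $B$ modulo
$\mc G_b$. By Theorem~\ref{th:sweep}, $d(A,A_1)\le a$ and $d(B_1,B)\le b$. Set
\[
\mc R=\mc F_p\oplus\mc C,\qquad \mc L=\mc G_{p'}\cap\mc D.
\]
Then $\mc R$ is invariant under $A_1$ and has dimension $p+a$, while $\mc L$ is
invariant under $B_1$ and has dimension $p'-b$. Moreover
$\mc L\subseteq\mc F_p\subseteq\mc R$.

The subspace $\mc F_b\oplus\mc C$ of $\mc R$ is invariant under $A_1$ and has
dimension $a+b\ge\dim\mc L-1$. Its intersection with $\mc L$ lies in
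$\mc F_b\cap\mc D=0$. By Theorem~\ref{th:ext} we can write
$\mc R=\mc L\oplus\mc Z$ so that $A_1|_{\mc R}$ and
$B_1|_{\mc L}\oplus\alpha_2I_{\mc Z}$ are complementary.

Dually, $\mc G_{n-a}\cap\mc D$ contains $\mc L$, is invariant under $B_1$, and
has codimension $a+b\ge\codim\mc R-1$. Its sum with $\mc R$ contains
$\mc G_b+(\mc G_{n-a}\cap\mc D)+\mc C=\C^n$. So Theorem~\ref{th:ext} applies to
$B_1^*$ on $\mc L^\perp$, with $\mc H=\mc R^\perp$. It gives
$\mc L^\perp=\mc R^\perp\oplus\mc T$ such that $B_1^*|_{\mc L^\perp}$ and
$A_1^*|_{\mc R^\perp}\oplus\bar\alpha_2I_{\mc T}$ are complementary. Write
$\mc T^\perp=\mc L\oplus\mc Z'$. Then $\C^n=\mc L\oplus\mc Z\oplus\mc Z'$.

Let $M$ leave these three summands invariant, equal $B_1$ on $\mc L$, equal
$\alpha_2I$ on $\mc Z$, and agree with $A_1$ modulo $\mc R$. Then $M|_{\mc R}$
and $M^*|_{\mc L^\perp}$ are the two direct sums just constructed. By
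Theorem~\ref{th:sweep}, $d(A_1,M)\le p+a$ and $d(M,B_1)\le n-p'+b$. The four
distances add up to the stated bound.
\end{proof}

\begin{thm}\label{th:tri}
If $A,B\in\C^{n\times n}$ are simultaneously triangularizable, in particular if
they commute, then $d(A,B)\le\lceil(5n-4)/3\rceil$. Equality holds for
$A=J_n(\lambda)$ and $B=J_n(\mu)$ with $\lambda\ne\mu$.
\end{thm}
\begin{proof}
The case $n=1$ is clear. For $n\ge2$, apply Theorem~\ref{th:four} to two members
of a common flag, with $a=\lfloor(n-2)/3\rfloor$, $b=0$, $p'=a+1$ and
$p=n-2a-1$. The resulting bound is $2n-2-a=\lceil(5n-4)/3\rceil$. The equality
follows from Theorem~\ref{th:low}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We have $\wt AU=UJ_m(\mu)$, and the remaining eigenvalues of $\wt A$ are those
of $A$ different from $\lambda$. So the two bounds follow from
Theorems~\ref{th:low} and~\ref{th:2m}, and the last claim from
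Theorem~\ref{th:gen}. If $UV^*$ is the spectral projector, then in a suitable
basis $A=J_m(\lambda)\oplus D$ and $\wt A=J_m(\mu)\oplus D$. A shift of the first
block is a shift of the whole matrix, so Theorem~\ref{th:tri} shows that the
lower bound is attained.
\end{proof}

As an example, the following seven shifts transform $J_5(0)$ into $J_5(1)$. By
Theorem~\ref{th:low}, six do not suffice.
\[
\begin{array}{c|c|c|c|c}
\hbox{step}&\hbox{side}&u\hbox{ or }w&v^*\hbox{ or }y^*&\hbox{eigenvalue}\\ \hline
1&\hbox{left}&e_5&(0,0,0,-1,-1)&0\to-1\\
2&\hbox{right}&e_5&(0,-1,2,-1,2)&-1\to1\\
3&\hbox{right}&e_1&(1,0,-1,0,-1)&0\to1\\
4&\hbox{right}&e_2+e_5&(0,1,0,0,1)&0\to2\\
5&\hbox{left}&e_3+e_5&(1,0,1,0,-2)&2\to1\\
6&\hbox{left}&e_4&(0,0,0,1,1)&0\to1\\
7&\hbox{left}&e_5&(0,-1,-1,1,1)&0\to1
\end{array}
\]

\section{Some further cases}\label{sec:spec}

\subsection{Arbitrary pairs of matrices}
With right shifts alone, $2n-1$ steps join any two $n\times n$ matrices, and
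this number is needed for $J_n(0)$ and $J_n(1)$; see Theorems~\ref{th:2m}
and~\ref{th:one}. Left shifts lower the leading constant of the worst case.

\begin{thm}\label{th:all}
For all $A,B\in\C^{n\times n}$ we have $d(A,B)\le 11n/6+2$.
\end{thm}
\begin{proof}
Take flags $\mc F_j$ of $A$ and $\mc G_j$ of $B$, and set
$\rho=\max_j\dim(\mc F_j\cap\mc G_{n-j})$. We give one construction for small
$\rho$ and one for large $\rho$.

A generic subspace $\mc D$ of codimension $\rho$ is a complement of
$\mc F_\rho$ and meets each $\mc F_j\cap\mc G_{n-j}$ only in $0$. By
Theorem~\ref{th:sweep}, $\rho$ right shifts turn $A$ into the matrix which
vanishes on $\mc F_\rho$, leaves $\mc D$ invariant, and agrees with $A$ modulo
$\mc F_\rho$. Then $\rho$ left shifts, which change nothing on $\mc D$, make it
vanish on the span $\mc Z$ of generic vectors $z_1,\ldots,z_\rho$. The new
matrix has the flag formed by $\spn(z_1,\ldots,z_j)$ for $j\le\rho$ and by
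$\mc Z\oplus(\mc F_j\cap\mc D)$ for $j\ge\rho$. By the choice of $\mc D$ and of
the $z_j$, its $j$th member meets $\mc G_{n-j}$ only in $0$. So $n$ right shifts
lead to $B$, and
\begin{equation}\label{eq:small}
d(A,B)\le n+2\rho.
\end{equation}

Now assume $\rho\ge1$. Exchanging $A$ and $B$ if necessary, we have
$\dim(\mc F_{n-k}\cap\mc G_k)=\rho$ for some $k$ with $1\le k\le n/2$. One left
shift, which changes nothing on $\mc F_{n-1}$, turns a chosen vector
$u\notin\mc F_{n-1}\cup\mc G_k$ into an eigenvector. Then
$\mc Y=\mc F_{n-k}+\spn(u)$ is an invariant subspace of dimension $n-k+1$ which
contains an eigenvector $u\notin\mc G_k$.

If $\mc G_k\not\subseteq\mc Y$, two shifts produce another such pair
$(\mc Y,u)$ with a larger intersection $\mc Y\cap\mc G_k$. Indeed, take
$g\in\mc G_k\setminus\mc Y$ and $w\perp\mc Y\cap\mc G_k$ with $w^*u\ne0$ and
$w^*g\ne0$. A right shift along $u$ makes $w^\perp$ invariant and keeps $\mc Y$
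invariant. The space $\mc Y\cap w^\perp$ has dimension
$n-k>\dim(\mc Y\cap\mc G_k)$, so it contains a vector $y\notin\mc G_k$. A left
shift along $w$ makes $g+y\notin\mc G_k$ an eigenvector. The invariant subspace
$(\mc Y\cap w^\perp)+\spn(g+y)$ contains both $\mc Y\cap\mc G_k$ and $g$.

After at most $1+2(k-\rho)$ shifts we therefore have $\mc G_k\subseteq\mc Y$.
Apply Theorem~\ref{th:four} with $p=n-k+1$, $p'=k$ and
$a=b=\lceil(k-1)/3\rceil\le(k+1)/3$. This gives
\[
d(A,B)\le2n-2\rho+\frac{4k+10}{3}\le\frac{8n+10}{3}-2\rho.
\]
The average of this bound and \eqref{eq:small} is $11n/6+5/3$.
\end{proof}

\subsection{Matrix Laurent series}
In this subsection $\Lambda=J_m(\lambda)$ and $S=J_m(\mu)$, with
$\lambda\ne\mu$. We first record the one-sided lower bound, which is proved by
the state space method of \cite{bgkr}, \cite{zuid}.

\begin{thm}\label{th:one}
For these $\Lambda$ and $S$, if the function $W(z)$ in \eqref{eq:packet} is a
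product of $r$ elementary factors, then $r\ge2m-1$.
\end{thm}
\begin{proof}
Write the $j$th factor as $I+c_jb_j^*/(z-\nu_j)$. The product equals
$I+C(zI-T)^{-1}B$, where $C$ has columns $c_j$, $B$ has rows $b_j^*$, and $T$ is
upper triangular with $T_{jj}=\nu_j$ and $T_{jk}=b_j^*c_k$ for $j<k$. The matrix
$T-BC$ is lower triangular.

Let $\mc M$ be the sum of the ranges of the matrices $T^kB$, and let $\mc N$ be
the common kernel in $\mc M$ of the matrices $CT^k$, $k\ge0$. Both spaces are
invariant under $T$ and $T-BC$, and the realization induced on $\mc M/\mc N$ is
minimal. The realization \eqref{eq:packet} is minimal too, since $U$ is
injective and $(\Lambda-S)V^*$ is onto. Minimal realizations of the same
function are similar. Hence, in some basis of $\mc M/\mc N$, the matrices $T$
and $T-BC$ induce $\Lambda$ and $S$.

Let $\mc X=\mc M\cap\spn(e_1,\ldots,e_j)$ and
$\mc Y=\mc M\cap\spn(e_{j+1},\ldots,e_r)$. Their images in $\mc M/\mc N$ are
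invariant under $\Lambda$ and $S$, respectively, so one contains the other. As
$j$ grows, the dimensions of the images go from $0$ to $m$ and from $m$ to $0$
by steps of at most one. Choose $j$ so that they differ by at most one. Since
$\mc X\cap\mc Y=0$, the smaller image has dimension at most $\dim\mc N$. Since
$\dim(\mc X\oplus\mc Y)\ge r-2\codim\mc M$, the larger image has codimension at
most $\codim\mc M$. Therefore $m\le\dim\mc N+1+\codim\mc M=r-m+1$.
\end{proof}

\begin{thm}\label{th:laurent}
Assume that the $n^2$ entries of $A(z)$ are linearly independent over the field
of rational functions. Then a packet shift \eqref{eq:packet} with
$\Lambda=J_m(\lambda)$, $S=J_m(\mu)$, $\lambda\ne\mu$, requires exactly $2m-1$
right and left shifts, for every $n\ge m$ and every $V$.
\end{thm}
\begin{proof}
A sequence of $l$ left and $r$ right shifts gives $A(z)W(z)=L(z)A(z)R(z)$, where
$L$ and $R$ are products of $l$ and $r$ elementary factors. Compare the
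coefficients of the entries of $A$ in the identity $L^{-1}A=A\,RW^{-1}$. We
find $L^{-1}=RW^{-1}=fI$ for a nonzero rational function $f$. If $f\equiv1$,
then $r\ge2m-1$ by Theorem~\ref{th:one}.

Suppose $f\not\equiv1$. A product of $k$ elementary factors differs from $I$ by
a matrix of rank at most $k$, so $l\ge n\ge m$. Moreover,
\[
(R-I)U=U\big((f-1)I+f(\lambda-\mu)(zI-\Lambda)^{-1}\big)
\]
has rank at least $m-1$, because $(zI-\Lambda)^{-1}$ has a single Jordan block.
So $r\ge m-1$. In both cases $l+r\ge2m-1$, and Theorem~\ref{th:2m} gives
equality.
\end{proof}

For instance, the assumptions hold for $A(z)=E(z)(zI-X)$, where
$XU=UJ_m(\lambda)$ and $E(z)$ has entries $\exp(c_{jk}z)$ with generic constants
$c_{jk}$.

\subsection{Matrix polynomials}
The lower bound of Theorem~\ref{th:main} does not extend to matrix polynomials
of unrestricted degree. For some of them the trivial bound $m$ is attained.

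\begin{thm}\label{th:pol}
Let $m=2^k-1$ with $k\ge2$. There is an $m\times m$ matrix polynomial
$A(z)=M(z)(zI-J_m(0))$, with $M(0)$ and $M(1)$ nonsingular, whose packet shift
$\wt A(z)=M(z)(zI-J_m(1))$ is a composition of $m$ left shifts.
\end{thm}
\begin{proof}
Let $c^{(1)}$ be the empty sequence, and let $c^{(j+1)}$ consist of $c^{(j)}$,
then $1,-1$, then $c^{(j)}$ reversed. Let $J=J_m(0)$, and let $N$ have
subdiagonal $c^{(k)}$ and zeros elsewhere. When $\det(zI-J-N)$ is expanded along
the middle row, the two off-diagonal terms cancel. By induction on $k$ the
determinant is $z^m$. By diagonal similarity, every linear combination of $J$
and $N$ is then nilpotent, and every nonzero one has rank $m-1$.

Set $K=I-J+N$ and $T(z)=K^{-1}((1-z)J+zN)$. We have $\det K=1$ and
$\det(\xi K-(1-z)J-zN)=\xi^m$. So $T(z)$ is nilpotent of rank $m-1$ for every
$z$. Choose $x$ cyclic for both $T(0)$ and $T(1)$, and set
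\[
C(z)=[\,T(z)^{m-1}x,\ \ldots,\ T(z)x,\ x\,],\qquad M(z)=KC(z).
\]
Then $M(0)$ and $M(1)$ are nonsingular, and $C(z)J=T(z)C(z)$. It follows that
\[
A(z)=(zI-J)C(z),\qquad \wt A(z)=A(z)-M(z)=(zI-I-N)C(z).
\]
The matrices $J$ and $I+N$ are complementary. By Theorem~\ref{th:sweep}, $m$
left shifts transform $zI-J$ into $zI-I-N$. They remain left shifts after
multiplication by $C(z)$ on the right.
\end{proof}

\section{Conclusions and open problems}
For a matrix, the packet shift of \cite{bm} which moves an eigenvalue with one
Jordan block of size $m$ to a new value, keeping its chain, is worth between
$\lceil(5m-4)/3\rceil$ and $2m-1$ single shifts. Both values occur for every
$m$. In particular, for $m\ge3$ it is never a composition of $m$ right and left
shifts.

We have found the maximum of $d(A,B)$ over simultaneously triangularizable
$n\times n$ pairs. Over all pairs we only know that it lies between
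$\lceil(5n-4)/3\rceil$ and $11n/6+2$. It also remains to find the best lower
bound for matrix polynomials of a fixed degree, in particular for quadratic
ones, and to see what changes if the shifts from and to infinity of \cite{bm}
are admitted as further steps.

\end{document}
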